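# When does stability under small-energy inputs imply total stability of impulsive systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymptotically stable impulsive system can be destabilized by inputs of small amplitude and also by inputs of small energy. We ask when excluding the second defect excludes the first. We consider time-invariant systems on $\mathbb R^n$ with additive inputs, a locally Lipschitz flow map and a continuous jump map, and require stability to be uniform over all impulse-time sequences. An impulse of size $r$ has energy $\rho(r)$, with $\rho$ convex. For $n\ge2$, we prove that zero-input asymptotic stability and stability under small energy imply total stability, for all such systems, if and only if $\int_0^1\rho(r)^{-1/n}dr=\infty$. Quadratic energy therefore suffices in the plane but not in dimension three. We also give matching bounds on the amplitude margin that an energy margin guarantees. The sharp counterexamples are Lipschitz. For $\rho(r)=r^p$ with $1\le p<n-5$, we construct counterexamples of class $C^\infty$.

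## 1. Introduction

An impulsive system follows a differential equation between prescribed instants, at which its state is reset by a jump map. For Lipschitz differential equations, uniform asymptotic stability implies total stability (TS): small initial states and disturbances of small amplitude produce small solutions (Hahn, 1967). Haimovich and Mancilla-Aguilar (2019a) showed that impulses destroy this implication. Their scalar example is globally uniformly asymptotically stable under zero input (0-GUAS) and is not TS. By a separate argument, they showed that inputs of arbitrarily small energy also drive it away from the origin, whichever gain defines the energy. Robustness returns if the state is required to decay with the number of jumps as well as with time (Haimovich and Mancilla-Aguilar, 2019b; Mancilla-Aguilar and Haimovich, 2020). That requirement, however, excludes every jump map with a nonzero fixed point when impulse times are arbitrary.

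This paper concerns the relation between the two defects of that example. Impulses of small total energy have small amplitude, so TS gives stability under small energy for every gain. We ask about the converse. *Can a test with finite-energy impulses, using one gain chosen without knowledge of the system, certify stability under persistent disturbances?*

For time-invariant systems with additive inputs, and with stability uniform over all impulse-time sequences, the answer depends on the state dimension $n$. A convex gain $\rho$ provides such a test in dimension $n\ge2$ exactly when $\int_0^1\rho^{-1/n}=\infty$ (Theorems 3.1 and 3.4). A truncation of the same integral converts energy margins into amplitude margins. For power gains the critical exponent is $n$. Restricting attention to $C^\infty$ systems lowers it by at most five when $n\ge7$ (Theorem 3.7).

The closest earlier results compare notions of recurrence for a single map or flow. Pseudo-orbits with summable errors were introduced by Easton (1978); see also Fathi and Pageault (2015) and the survey by Bernardi et al. (2026). Wiseman (2018, Theorem 6.3) showed that they detect all chain recurrence when the upper box dimension is less than one. His counting argument adapts to $p$-th powers in $\mathbb R^n$ for $p>n$. For smooth flows and quadratic cost, Fathi et al. (2009, Theorem 1.6) obtained the corresponding result in dimensions up to three. Related finitely differentiable counterexamples are due to Mather (2004). These results do not identify the admissible gains, and they do not treat a flow and a map acting in arbitrary order.

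**Notation.** $|\cdot|$ is the Euclidean norm and $B_r$ is the closed ball of radius $r$ about the origin. Inequalities between vectors and the positive part $\xi^+$ are understood componentwise, and $\mathbf 1=(1,\dots,1)$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

## 2. Problem Statement

We study systems $\Sigma$ of the form
$$
\begin{aligned}
\dot x(t)&=f(x(t))+u(t), && t\notin\gamma,\\
x(t)&=h(x(t^-))+u(t), && t\in\gamma.
\end{aligned}\tag{1}
$$
Throughout, $f:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz, $h:\mathbb R^n\to\mathbb R^n$ is continuous, and $f(0)=h(0)=0$. The impulse-time sequence $\gamma\subset(0,\infty)$ increases strictly to infinity. Inputs are measurable and locally bounded. Solutions are right-continuous, start from $x(t_0)=x_0$, and jump at the times in $\gamma\cap(t_0,\infty)$.

An input is *impulsive* if it vanishes outside $\gamma$. Given a gain $\rho\in\mathcal K_\infty$, the energy of an impulsive input and the amplitude of an arbitrary input are
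$$
\|u\|_\rho=\sum_{t\in\gamma,\ t>t_0}\rho(|u(t)|),\qquad \|u\|_\infty=\sup_{t>t_0}|u(t)|.
$$

**Definition 2.1.** The system $\Sigma$ is

a) *0-GUAS* if there is $\beta\in\mathcal{KL}$ such that $|x(t)|\le\beta(|x_0|,t-t_0)$ whenever $u=0$;

b) *$\rho$-stable* if for each $\varepsilon>0$ there is $\delta>0$ such that $|x(t)|\le\varepsilon$ whenever $|x_0|\le\delta$ and $u$ is impulsive with $\|u\|_\rho\le\delta$;

c) *TS* if for each $\varepsilon>0$ there is $\delta>0$ such that $|x(t)|\le\varepsilon$ whenever $|x_0|\le\delta$ and $\|u\|_\infty\le\delta$.

These bounds must hold for all $t\ge t_0\ge0$ and all $\gamma$. We write "along $\gamma$" when only one sequence is considered.

**Remark 2.2.** Property b) is the one refuted, for every gain, in Lemma 3.8 of Haimovich and Mancilla-Aguilar (2019a). It is necessary for integral input-to-state stability (iISS) with jump gain $\rho$. It involves only disturbances of the jumps, whereas TS also involves disturbances of the flow. ∘

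Our problem is to find the convex gains $\rho$ for which every 0-GUAS and $\rho$-stable system on $\mathbb R^n$ is TS. We will show that they are characterized by
$$
\int_0^1\frac{dr}{\rho(r)^{1/n}}=\infty\quad\text{if }n\ge2,
\qquad\quad
\lim_{r\to0^+}\frac{\rho(r)}r=0\quad\text{if }n=1.\tag{2}
$$

For the quantitative statements, we say that a class of inputs is *$(r_0,\varepsilon)$-safe* if, for every $\gamma$ and $t_0$, the solutions that it generates from $B_{r_0}$ remain in $B_\varepsilon$. Here $r_0>0$. We write $\varphi=\rho^{-1}$ and, for $E>0$ and $0\le\delta\le\varphi(E)$,
$$
J(\delta,E)=\int_0^{\varphi(E)}\left(\frac{E}{\rho(\max\{r,\delta\})}\right)^{1/n}dr.\tag{3}
$$

Our counterexamples already fail to be TS along the sequence $\gamma^*$ of Haimovich and Mancilla-Aguilar (2019a). It consists of the bursts
$$
\tau_{N,k}=\tfrac12N(N+1)+k\,2^{-N-1},\qquad 0\le k\le2^N,\quad N\ge1.
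$$

## 3. Main results

We first prove that (2) is sufficient, then that it is necessary, and finally treat smooth jump maps.

### 3.1. Under (2), 0-GUAS and $\rho$-stability imply TS

**Theorem 3.1.** *Let $\rho\in\mathcal K_\infty$ be convex.*

*a) If (2) holds, then every 0-GUAS and $\rho$-stable system (1) is TS.*

*b) Let $n\ge2$, $0<\delta\le\varphi(E)$ and $J(\delta,E)>2^{n+7}n^2\varepsilon$. If the impulsive inputs with $\|u\|_\rho\le E$ are $(r_0,\varepsilon)$-safe, then so are the impulsive inputs with $\|u\|_\infty\le\delta/2$.*

The proof uses two lemmas. The first produces either a trapping set or a well-separated sequence of points. The second bounds the space that such a sequence needs.

**Lemma 3.2.** *Suppose that the impulsive inputs with $\|u\|_\rho\le E$ are $(r_0,\varepsilon)$-safe. Then $\varphi(E)\le\varepsilon$, and for each integer $N\ge1$ at least one of the following holds.*

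*i) There is a compact set $K$, forward invariant for $\dot x=f(x)$, such that*
$$
B_{r_0}\subset K\subset B_\varepsilon,\qquad h(K)+B_{\varphi(E/N)/2}\subset K.
$$

*ii) There are $z_1,\dots,z_N\in B_\varepsilon$ with $|z_i-z_j|\ge\frac12\varphi(|i-j|E/N)$ for all $i,j$.*

**Proof.** For $0\le c\le E$, let $K_c$ be the closure of the set of states reachable from $B_{r_0}$, along any sequence, with impulsive inputs of energy at most $c$. Then $B_{r_0}\subset K_c\subset B_\varepsilon$. Any solution can be continued by flowing for an arbitrary time. It can also be continued by flowing for an arbitrarily short time and then jumping. By continuity, $K_c$ is forward invariant under the flow and
$$
h(K_c)+B_{\varphi(c'-c)}\subset K_{c'},\qquad 0\le c\le c'\le E.\tag{4}
$$
Since $h(0)=0$, this gives $\varphi(E)\le\varepsilon$.

Put $c_j=jE/N$ and $\eta=\varphi(E/N)/2$. If no $K_{c_j}$ satisfies i), choose $z_j\in h(K_{c_j})$ and $y_j\notin K_{c_j}$ with $|y_j-z_j|\le\eta$. By (4), $z_j\in B_\varepsilon$, and $|y_j-z_i|>\varphi(c_j-c_i)$ for $i<j$. Hence
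$$
|z_j-z_i|>\varphi(c_j-c_i)-\eta\ge\tfrac12\varphi(c_j-c_i).\qquad\blacksquare
$$

The next lemma is a quantitative relative of the restrictions on arcs found by Besicovitch and Schoenberg (1961). Its proof applies an isoperimetric inequality to sets of consecutively numbered points, an idea familiar from optimal numberings of grids (Mitchison and Durbin, 1986).

**Lemma 3.3.** *Let $n\ge2$, $d_1\ge\dots\ge d_N>0$ and $\psi(k)=\sum_{j\le k}d_j$, with $\psi(N)\le\varepsilon$. If $z_1,\dots,z_N\in B_\varepsilon$ satisfy $|z_i-z_j|\ge\psi(|i-j|)$, then*
$$
\sum_{k=1}^N d_k\,(N/k)^{1/n}\le2^{n+5}n^2\varepsilon.
$$

**Proof.** Divide the cube $[-2\varepsilon,2\varepsilon]^n$ into the Voronoi cells $P_i$ of the points $z_i$. For a facet $F$ of $P_i$, let $|F|$ be its area. Set $\Delta_F=|i-j|$ if $F$ is shared with $P_j$, and $\Delta_F=N$ if $F$ lies on the boundary of the cube. The hyperplane of $F$ has distance at least $\psi(\Delta_F)/2$ from $z_i$. Decomposing $P_i$ into pyramids with apex $z_i$ gives
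$$
\operatorname{vol}P_i\ge\frac1{2n}\sum_{F\subset\partial P_i}|F|\,\psi(\Delta_F).\tag{5}
$$

Let $v_k>0$ be the least volume of a union of $k$ cells with consecutive indices. Define
$$
S_k=\sum_{j\le k}d_j\,j^{-1/n},\qquad \lambda=\min_{1\le k\le N}\frac{v_k}{kS_k^n}>0.
$$
Let the minimum be attained at $k=l$. Choose an interval $I$ of $l$ indices that realizes $v_l$, and put $l'=\lceil l/2\rceil$.

Fix $k\le l'$. The interval $I$ has at least $l/2$ subintervals of length $k$. By the isoperimetric inequality, the union of the cells in each subinterval has boundary area at least $v_k^{1-1/n}$. A facet $F$ of $P_i$ lies on this boundary for at most $\min\{\Delta_F,k\}$ of the subintervals containing $i$. Therefore
$$
\sum_{i\in I}\sum_{F\subset\partial P_i}|F|\min\{\Delta_F,k\}\ge\frac l2\,\lambda^{1-1/n}G_k,
\qquad G_k:=k^{1-1/n}S_k^{n-1}.\tag{6}
$$

Set $a_k=d_k-d_{k+1}$ for $k<l'$ and $a_{l'}=d_{l'}$. These numbers are nonnegative, and
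$$
\sum_{k\le l'}a_k\min\{\Delta,k\}=\psi(\min\{\Delta,l'\})\le\psi(\Delta).
$$
Combining (5) and (6), and summing by parts with $G_0=0$, we obtain
$$
\lambda lS_l^n=v_l\ge\frac{l\lambda^{1-1/n}}{4n}\sum_{k\le l'}d_k(G_k-G_{k-1}).
$$
Because $n\ge2$, we have $G_k-G_{k-1}\ge\frac12k^{-1/n}S_k^{n-1}$. Also $S_{l'}\ge S_l/2$, because the terms of $S_l$ decrease. The last sum is thus at least
$$
\frac12\sum_{k\le l'}(S_k-S_{k-1})S_k^{n-1}\ge\frac{S_{l'}^n}{2n}\ge\frac{S_l^n}{2^{n+1}n}.
$$
It follows that $\lambda^{1/n}\ge(2^{n+3}n^2)^{-1}$. The lemma now follows from $(4\varepsilon)^n=v_N\ge\lambda NS_N^n$. ∎

**Proof of Theorem 3.1.** b) Put $N=\lfloor E/\rho(\delta)\rfloor\ge1$, $c_k=kE/N$ and $d_k=\frac12(\varphi(c_k)-\varphi(c_{k-1}))$. The $d_k$ are nonincreasing because $\varphi$ is concave. Since $\rho(\delta)\le c_1\le2\rho(\delta)$, we have $\rho(\max\{r,\delta\})\ge c_k/2$ for $r\in[\varphi(c_{k-1}),\varphi(c_k)]$. Hence
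$$
\sum_kd_k(N/k)^{1/n}\ge\tfrac14J(\delta,E)>2^{n+5}n^2\varepsilon.
$$
Lemma 3.3 excludes alternative ii) of Lemma 3.2. Alternative i) proves b), since $\varphi(E/N)\ge\delta$.

a) Given $\varepsilon$, $\rho$-stability provides $r_0$ and $E$ as in Lemma 3.2. If $n\ge2$, then $J(\delta,E)\to\infty$ as $\delta\to0$, so the preceding argument yields alternative i) for some $N$. If $n=1$, alternative ii) implies $(N-1)\varphi(E/N)\le4\varepsilon$, which (2) excludes for large $N$.

Let $K$ be as in i). By uniform continuity, there are $\eta\in(0,r_0/2]$ and $\delta_1>0$ with $h(K+B_\eta)+B_{\delta_1}\subset K$. Apply 0-GUAS to sequences whose first impulse is late. This gives $T>0$ such that the time-$T$ map of the unforced flow sends $K$ into $B_{r_0/2}$. By Gronwall's inequality, there is $\delta_2\in(0,\delta_1]$ such that inputs of amplitude at most $\delta_2$ change flow trajectories starting in $K$ by at most $\eta$ during $T$ time units.

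Under such an input, a solution starting in $K$ stays in $K+B_\eta$ until the next impulse or until $T$ time units have elapsed, whichever comes first. At that moment it is again in $K$. By induction, it never leaves $B_{2\varepsilon}$. ∎

### 3.2. Without (2), 0-GUAS and $\rho$-stability do not imply TS

The systems in this subsection satisfy
$$
f(\xi)=-\xi,\qquad h\text{ is bounded and globally Lipschitz},\qquad |h(\xi)|\le|\xi|.\tag{7}
$$
They are 0-GUAS with $\beta(r,t)=re^{-t}$.

**Theorem 3.4.** *Let $\rho\in\mathcal K_\infty$ be convex.*

*a) If (2) fails, then some system satisfying (7) is $\rho$-stable and is not TS along $\gamma^*$.*

*b) For $n\ge2$ there is $C_n$, depending only on $n$, with the following property. Suppose that $0<\delta\le\varphi(E)$ and $J(\delta,E)\le\varepsilon/C_n$. Then, for some system satisfying (7), the impulsive inputs with $\|u\|_\rho\le E$ are $(\varphi(E/2),\varepsilon)$-safe, while an impulsive input with $\|u\|_\infty\le5\delta$ steers $0$ out of $B_\varepsilon$ along $\gamma^*$.*

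The destabilizing inputs come from the following observation.

**Lemma 3.5.** *Let $f(\xi)=-\xi$ and $|\xi_{j+1}-h(\xi_j)|<\delta$ for $0\le j<M$. Then, for a suitable initial time, an impulsive input of amplitude less than $\delta$ steers $\xi_0$ to $\xi_M$ along $\gamma^*$.*

**Proof.** For large $N$, take $t_0=\tau_{N,0}$ and $u(\tau_{N,j+1})=\xi_{j+1}-h(e^{-2^{-N-1}}\xi_j)$. ∎

**Proof of Theorem 3.4.** Suppose first that $n=1$ and (2) fails. By convexity, $\rho(r)\ge cr$ for some $c>0$. Let $h$ be the projection onto $[-1,1]$. Impulsive inputs give $|x(t)|\le|x_0|+\|u\|_\rho/c$, and Lemma 3.5 shows that TS fails.

Let $n\ge2$. We treat both parts together, taking $\delta=0$ and $E=\varepsilon=1$ in part a). In either case $J(\delta,E)<\infty$. The jump map will fix a set $\Lambda$ modelled on the arcs of Whitney (1935) and of Lance and Thomas (1991).

Let $L$ be the least integer with $2^{1-L}E\le\rho(\delta)$, and let $L=\infty$ if $\delta=0$. Set $g_k=4\varphi(2^{1-k}E)$ for $0\le k\le L$ and $g_k=0$ for $k>L$. Then
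$$
R:=\sum_k2^{k/n}g_k
=4\int_0^{\varphi(2E)}\sum_{\substack{0\le k\le L\\2^k<2E/\rho(r)}}2^{k/n}\,dr
\le C_n'J(\delta,E).\tag{8}
$$
To obtain the inequality, sum the geometric series and use $\varphi(2E)\le2\varphi(E)$ and, for finite $L$, $2^L<4E/\rho(\delta)$. Define
$$
\ell_k=\sum_{j\ge0}2^jg_{k+jn},\qquad\text{so that}\qquad \ell_k=2\ell_{k+n}+g_k,\quad \ell_k\le2^{-k/n}R.
$$

*The set $\Lambda$.* Number the coordinates modulo $n$. The box of generation $0$ is $\prod_{i=0}^{n-1}[0,\ell_i]\subset B_R$, and its *label* is the interval $[0,2E]$. From each box $Q$ of generation $k<L$, remove the open central slab of width $g_k$ perpendicular to coordinate $k$. This leaves a lower box $Q_0$ and an upper box $Q_1$ of generation $k+1$. Their labels are the lower and upper halves of the label of $Q$.

Join the top corner of $Q_0$ (its componentwise maximum) to the bottom corner of $Q_1$ by a *link* with three straight legs. The first advances by $g_k/2$ in coordinate $k$. The second lies in the middle hyperplane of the slab. The third again advances by $g_k/2$ in coordinate $k$.

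The set $\Lambda$ and a function $w:\Lambda\to[0,2E]$ are made of the following pieces.

- The links. On the link of $Q$, $w$ is the midpoint of the label of $Q$.
- If $L=\infty$, the points that lie in a box of every generation. There, $w$ is the common point of the corresponding labels.
- If $L<\infty$, the endpoints of the boxes of generation $L$, which are segments of length $g_L\le4\delta$. There, $w$ is the corresponding endpoint of the label.
- A *tail*: the segment of length $2\varepsilon$ leaving the top corner of the initial box in direction $\mathbf1$. There, $w=2E$.

These definitions agree where pieces meet. The set $\Lambda$ is compact, lies in the nonnegative orthant and contains $0$, with $w(0)=0$. On $\Lambda\cap Q$, the function $w$ takes values in the label of $Q$.

**Claim 1.** *If $\xi,\xi'\in\Lambda$, $r\ge0$ and $\xi'\le\xi+2r\mathbf1$, then $w(\xi')\le w(\xi)+\rho(r)$.*

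*Proof of Claim 1.* Assume $w(\xi')>w(\xi)$. If $\xi'$ is on the tail or on the first leg of a link, replace it by the initial point of that segment. If $\xi$ is on a third leg, replace it by the final point of that leg. These changes preserve the hypothesis and the values of $w$.

Let $Q$ be the box of largest generation $k$ that contains both points. If $k=L$, they are its two endpoints. Otherwise, the ordering of the labels leaves three cases:

- $\xi\in Q_0$ and $\xi'\in Q_1$;
- $\xi\in Q_0$, and $\xi'$ is on the second or third leg of the link of $Q$;
- $\xi$ is on the first or second leg of that link, and $\xi'\in Q_1$.

In every case $2r\ge\xi'_k-\xi_k\ge g_k/2$. Thus $\rho(r)\ge2^{1-k}E\ge w(\xi')-w(\xi)$. ∘

*The jump map.* Let $D(\xi)$ be the distance from $\xi$ to $\Lambda$ in the maximum norm, and put
$$
h(\xi)=\big(\xi-D(\xi)\mathbf1\big)^+.\tag{9}
$$
This map is Lipschitz and fixes every point of $\Lambda$. It satisfies $0\le h(\xi)\le\xi^+$. Moreover, $h(\xi)\le\pi$ for every point $\pi\in\Lambda$ nearest to $\xi$. Hence (7) holds.

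Suppose that $\xi\le\zeta+r\mathbf1$, with $\zeta\in\Lambda$ and $r\ge0$. If $D(\xi)\ge r$, then $h(\xi)\le\zeta$. If $D(\xi)<r$, then a nearest point satisfies $\pi\le\zeta+2r\mathbf1$, and Claim 1 applies. In both cases,
$$
0\le h(\xi)\le\zeta'\quad\text{for some }\zeta'\in\Lambda\text{ with }w(\zeta')\le w(\zeta)+\rho(r).\tag{10}
$$

Consequently, under an impulsive input, for every $t$ there are $\zeta\in\Lambda$ and $r\ge0$ such that
$$
-r\mathbf1\le x(t)\le\zeta+r\mathbf1,\qquad
w(\zeta)+\rho(r)\le\rho(|x_0|)+\sum_{\tau\in\gamma\cap(t_0,t]}\rho(|u(\tau)|).\tag{11}
$$
Indeed, (11) holds initially with $\zeta=0$ and $r=|x_0|$, and the flow preserves it. At an impulse time $t$, use (10) and replace $r$ by $|u(t)|$.

*Conclusion for a).* If $w(\zeta)<2^{1-k}E$, then $\zeta$ lies in the box of generation $k$ that contains $0$. These boxes shrink to the origin, so (11) gives $\rho$-stability. Following the links and crossing the boxes of a late generation, we can join $0$ to the end of the tail by points of $\Lambda$ with arbitrarily small steps. By Lemma 3.5, TS fails along $\gamma^*$.

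*Conclusion for b).* If $|x_0|\le\varphi(E/2)$ and $\|u\|_\rho\le E$, then (11) gives $w(\zeta)<2E$, so $\zeta$ is not on the tail. By (8) and $\varphi(E)\le J(\delta,E)$,
$$
|x(t)|\le R+\sqrt n\,\varphi(2E)\le C_nJ(\delta,E)\le\varepsilon,\qquad C_n:=C_n'+2\sqrt n.
$$
On the other hand, points of $\Lambda$ with steps at most $4\delta$ join $0$ to the end of the tail, which is outside $B_\varepsilon$. Lemma 3.5 completes the proof. ∎

**Remark 3.6.** For impulsive inputs, the system in part a) is even iISS along $\gamma^*$ with gain $\rho$. Since $h$ is bounded, $\rho$-stability gives $|x(t)|\le\kappa(|x_0|+\|u\|_\rho)$ for some $\kappa\in\mathcal K_\infty$. Every interval of length $T$ contains an interval free of $\gamma^*$ of length $\ell(T)$, where $\ell(T)\to\infty$. Applying the bound before and after that interval yields
$$
|x(t)|\le\kappa\big(2e^{-\ell(t-t_0)}\kappa(2|x_0|)\big)+\kappa\big(2\kappa(2\|u\|_\rho)+2\|u\|_\rho\big),
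$$
which implies an iISS estimate. ∘

### 3.3. Smoothness does not remove the dependence on dimension

The map (9) relies on a nonsmooth distance function to correct errors at all scales at once. A smooth map can obtain nearly the same effect by examining the scales one after another.

**Theorem 3.7.** *Let $p\ge1$, $n>p+5$ and $\rho(r)=r^p$. There is a globally Lipschitz $C^\infty$ diffeomorphism $h$ of $\mathbb R^n$ such that (1), with $f(\xi)=-\xi$, is 0-GUAS and $\rho$-stable but is not TS along $\gamma^*$.*

The jump map will operate a counter whose digits are stored in stacks. Small errors can make the counter overflow indefinitely, but repeated overflows require a definite amount of energy. The digits are moved as in the Tower of Hanoi, so that deep digits are inspected while the significant ones stay near the top. Encoding stacks by piecewise affine maps follows Moore (1991). The recursive transport is related to the counters of Seiferas and Vitányi (1988), and the use of self-simulation against noise goes back to Gács (1986).

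*The counter.* Fix integers $m,q\ge2$. There are $m+2$ stacks, numbered modulo $m+2$. We use three finite sets.

- An *instruction* $\iota$ consists of a sign in $\{+,-\}$ and a type in $\{0,1,*\}$. Reversing its sign gives $\bar\iota$.
- A *state* is a triple $\sigma=(i,c,\iota)$, with $0\le i\le m$ and $c\in\{0,1\}$.
- A *symbol* is a triple $(d,c',\mu)$, with a digit $0\le d<q$, a carry $c'\in\{0,1\}$, and a state $\mu$ called its *mark*.

Put $o(\sigma)=1$ if $i=m$ and $c=1$, and $o(\sigma)=0$ otherwise. A time at which $o(\sigma)=1$ is an *overflow*. For a state $\sigma=(i,c,\iota)$ and a symbol $a=(d,c',\mu)$, define
$$
I(\sigma)=\begin{cases}(-,*),&i=0,\\(-,c),&0<i<m,\\ \iota,&i=m,\end{cases}
\qquad
V(\sigma,a)=\begin{cases}(1,c',\overline{I(\mu)}),&i=0,\\(i+1,c',\iota),&0<i<m,\\(0,0,\iota),&i=m.\end{cases}
$$

In state $\sigma$, step $t\in\mathbb Z$ uses stacks $t$ and $t+1$ and executes $I(\sigma)$ as follows.

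1. If the sign is $-$, the source is stack $t+1$ and the target is stack $t$. If it is $+$, these roles are exchanged.
2. Pop $(d,c',\mu)$ from the source, and let $z$ be the top symbol of the target.
3. If the type is $*$, set $\kappa=o(\mu)$ and $\mu'=V(\mu,z)$. Otherwise let $\kappa$ be the type and set $\mu'=\mu$.
4. Push $a'=\big((d+\kappa)\bmod q,\ \lfloor(d+\kappa)/q\rfloor,\ \mu'\big)$ onto the target, and pass to the state $V(\sigma,a')$.

Let $b=96(m+1)q$, and identify the symbols with $0,\dots,b/4-1$. Represent a stack by a real number $y$, whose top symbol is $a$ if $y\in Y_a:=[4a-1,4a+2]$. Popping and pushing $a$ are the maps
$$
y\mapsto b(y-4a),\qquad y\mapsto4a+y/b.
$$

A *run* is a sequence $(\sigma_t,y_t)$, indexed by consecutive integers, with $y_t\in\mathbb R^{m+2}$. We require that the two stacks used at each step have top symbols and that $\sigma_{t+1}$ is the prescribed state. The difference between $y_{t+1}$ and its prescribed value is the *error* $u_t$. The energy of the run is $\sum|u_t|^p$.

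**Lemma 3.8.** *Let $1\le p<m$. For $q$ sufficiently large:*

*a) every run with energy at most $E_0:=(2m+2)^{-p}$ has at most four overflows;*

*b) for each $\delta>0$, some run has infinitely many overflows, all errors smaller than $\delta$, and all coordinates in $\bigcup_a[4a,4a+1]$.*

**Proof.** We first show that the counter simulates itself. Consider a run with errors at most $1/(2m+2)$. Pushing $a$ puts the coordinate in $[4a-\frac14,4a+1]$, so its top symbol is still $a$ after $m+1$ errors.

Suppose that the run starts with $i=0$. By renumbering the stacks cyclically, we may assume that it starts at $t=0$. Divide it into periods of $m+1$ steps, numbered from $0$. The first $m$ steps move the top symbols of stacks $1,\dots,m$, in this order, to stacks $0,\dots,m-1$. Call these symbols the *packet*, and call the first one the *leader*. The last step of the period uses the two stacks that do not hold the packet. Since $m+1\equiv-1$, each period repeats this pattern with all stack numbers lowered by one. In particular, the packet is always read as it was written.

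Let $\sigma'_j$ be the mark of the leader after it moves in period $j$. The rules give two facts.

- **(P1)** The last step of period $j$, at time $t_j=j(m+1)+m$, executes $\overline{I(\sigma'_j)}$ on stacks $-j-2$ and $-j-1$. The following step gives $\sigma'_{j+1}=V(\sigma'_j,z)$, where $z$ is then on top of stack $-j-1$.
- **(P2)** The digits of the packet form a number modulo $q^m$, with the leader least significant. Period $0$ adds $0$ or $1$ to it, and period $j+1$ adds $o(\sigma'_j)$. A period ends with an overflow exactly when this number wraps around.

Now give stack $-1-k$ the new number $k$, which reverses signs. Step $t_j$ then executes $I(\sigma'_j)$ on stacks $j$ and $j+1$, and $z$ is on top of stack $j$. If the first component of $\sigma'_j$ is less than $m$, the sign is $-$, so $z$ is the symbol just pushed. If that component equals $m$, then $V$ ignores $z$. Thus $\sigma'_j$ obeys the state rule of the counter.

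Obtain $y'_j$ from $y_{t_j}$ by popping the packet and renumbering. Moving the packet does not change the coordinates beneath it, and an error $u_t$ changes them by at most $b|u_t|$. Hence $(\sigma'_j,y'_j)$ is again a run, which we call the *inner run*. By Hölder's inequality, its energy is at most
$$
\lambda:=b^p(m+1)^{p-1}
$$
times that of the original run.

a) Let $\Omega_N\le N$ be the largest number of overflows in a run with at most $N$ terms and energy at most $E_0$. Discarding incomplete periods at the two ends loses at most one overflow. If the inner run has $O'$ overflows, then by (P2) the complete periods have at most $1+q^{-m}O'$.

The inner run has energy at most $\lambda E_0$. Cut it whenever the accumulated energy would exceed $E_0$, discarding the error at each cut. This gives at most $\lambda+1$ runs of energy at most $E_0$. Therefore
$$
\Omega_N\le2+(\lambda+1)q^{-m}\,\Omega_N.
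$$
Since $\lambda$ is a constant times $q^p$ and $p<m$, we have $(\lambda+1)q^{-m}\le\frac12$ for large $q$. Then $\Omega_N\le4$ for all $N$.

b) Encode an infinite stack $(a_1,a_2,\dots)$ by $\sum_l4a_lb^{1-l}\in[4a_1,4a_1+1]$. This encoding is compatible with popping and pushing. Say that a run of such stacks has *depth $k$* if its errors only rewrite symbols in positions $l\ge k$, in stacks not used by the next step. Such an error changes each coordinate by at most $b^{2-k}$. It suffices to construct, for each $k$, a run of depth $k$ with infinitely many overflows.

For $k=1$, just before each step with $i=m$, replace every symbol of the packet by $(q-1,0,\mu)$ with $o(\mu)=1$. The following period then overflows.

Given such a run $(\sigma'_j,y'_j)_{j\ge0}$ of depth $k$, we realize it as an inner run. Reverse the renumbering, and place a packet on stacks $0,\dots,m-1$ whose leader has mark $\sigma'_0$. Start at time $m$ in the state $(m,0,\overline{I(\sigma'_0)})$. Just before step $t_j$, perform the rewriting that precedes inner step $j$. The affected stacks are then covered by the packet, so the new run has depth $k+1$. By (P2), it has infinitely many overflows. ∎

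**Proof of Theorem 3.7.** Take $m=n-5$ and $q$ as in Lemma 3.8.

*A diffeomorphism that operates the counter.* Choose disjoint nondegenerate compact intervals $H_{\sigma,t}$, indexed by the states and by $t$ modulo $m+2$. A *cell* is a box
$$
\prod_kY_{a_k}\times H_{\sigma,t}\subset\mathbb R^{m+3}.
$$
Its *core* is the product of the intervals $[4a_k,4a_k+1]$ and the middle third of $H_{\sigma,t}$. It is an *overflow cell* if $o(\sigma)=1$.

On each cell, let $T$ perform one step of the counter in the first $m+2$ coordinates. In the last coordinate, let $T$ be an increasing affine map into the middle third of the interval for the next state and time. Choose these last maps to have disjoint images for different cells.

Thus $T$ maps finitely many disjoint boxes onto disjoint boxes, by affine maps with positive diagonal linear parts. It extends to the time-one map of a smooth, compactly supported, time-dependent vector field $Z(\theta,y)$. To see this, shrink the cells, move them along noncolliding paths while adjusting their sides, and expand them onto their images. Then extend the velocities by cutoff functions. After reparametrization, $Z$ is supported in $\frac12<\theta<\frac34$.

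A sequence of points $y_t$ in cells, with all $|y_{t+1}-T(y_t)|$ sufficiently small, projects to a run. Conversely, the runs in Lemma 3.8 b) lift to sequences in the cores with the same errors.

*The jump map.* Let $U$ be a closed ball whose interior contains the cells and their images. Choose a smooth compactly supported function $W:\mathbb R^{m+3}\to[-23,2]$ such that

- $W=2$ on the cores of overflow cells, and $W=0$ on the other cores;
- the closure of $\{W>0\}$ lies in the interiors of the overflow cells;
- $W=-23$ near the closure of the part of $U$ outside the cells.

Let $\chi\ge0$ be smooth, supported in $(\frac14,\frac12)$, and of integral one. Extend $\chi$ and $Z$ periodically in $\theta$.

Write $\xi=(\zeta,v)\in\mathbb C\times\mathbb R^{m+3}=\mathbb R^n$. For $\zeta\ne0$, use the coordinates $\theta=\arg\zeta/2\pi$, $y=v/|\zeta|$ and $s=\ln|\xi|$. Define a vector field $X$ by
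$$
\dot\theta=1,\qquad\dot y=Z(\theta,y),\qquad\dot s=\chi(\theta)W(y)-\cos^2\pi s.\tag{12}
$$
For large $|y|$, we have $X(\xi)=(2\pi\mathrm i\zeta,0)-\cos^2(\pi\ln|\xi|)\,\xi$. So $X$ extends smoothly to $\mathbb R^n\setminus\{0\}$, with $\chi W=0$ where $\zeta=0$.

Since $X(e\xi)=eX(\xi)$, the field $e^{-1/|\xi|^2}X(\xi)$ extends to a globally Lipschitz $C^\infty$ field on $\mathbb R^n$ that vanishes at $0$. Let $h$ be its time-one map. For $\xi\ne0$, the point $h(\xi)$ is reached by following $X$ for a time $\tau(\xi)\in(0,1]$, and $\tau$ is continuous.

A *path* is a finite succession of orbit segments of $X$, separated by a *kick* $\xi\mapsto\xi+u_j$ and a contraction $\xi\mapsto e^{-t}\xi$, $t\ge0$. Its time parameter is that of $X$. A solution of (1) with impulsive input determines a path while it avoids the origin. Contractions lower $s$ and leave $\theta$ and $y$ unchanged.

**Claim 2.** *Let $A\subset\mathbb R^n\setminus\{0\}$ be compact and let $\tau_0>0$. Consider paths in $A$ whose segments, except possibly the first and last, have duration at least $\tau_0$. If $\sum|u_j|^p$ is sufficiently small, depending on $A$ and $\tau_0$, then $s$ increases by at most $46$ along the path.*

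*Proof of Claim 2.* Prolong the first segment backwards by less than one time unit, so that the path starts with $\theta=0$ or $\zeta=0$. This changes the initial value of $s$ by at most $24$. It remains to bound the increase by $22$.

Call a piece of the path *quiet* if $\chi W\le0$ on it. Along a quiet piece, only kicks raise $s$, each by less than $\min\{1/4,\tau_0/2\}$ if the energy is small. For every integer $k$, we have $\dot s\le-\frac12$ on $[k,k+\frac14]$. A kick that takes $s$ above $k$ is therefore undone before the next kick. Hence $s$ increases by at most $2$ along a quiet piece.

A *round* starts with $y\in U$ and $\theta\in[0,\frac18]$, and ends when the lifted angle first reaches or exceeds $1$. The equations for $(\theta,y)$ do not involve $s$, and bounded time intervals contain boundedly many kicks. For small energy, Gronwall's inequality therefore shows that a round lasts less than two time units and ends with $\theta\in[0,\frac18]$ modulo one. Since $Z$ vanishes near these angles, it also gives
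$$
|y_{\rm end}-T(y_{\rm start})|^p\le C\sum_{\text{kicks in the round}}|u_j|^p,\tag{13}
$$
where $C$ depends on $A$ and $\tau_0$. As the energy tends to zero, the integral of $\chi$ over the round tends uniformly to one, and $y$ stays uniformly close to $y_{\rm start}$ while $\chi\ne0$. Thus, for small energy:

- a round starting in an overflow cell raises $s$ by at most $3$;
- a round starting in any other cell is quiet;
- a round starting in $U$ outside the cells is quiet and lowers $s$ by at least $22$.

Define *episodes* successively. An episode begins at the first moment, not before the end of the preceding episode, at which $\theta\in[0,\frac18]$ and $y$ is in a cell. It continues through the consecutive rounds that start in cells, and ends after one further round. By (13), that last round starts in $U$ outside the cells.

The path is quiet outside the episodes. Indeed, tracing back from a point with $\chi W>0$ to the latest moment with $\theta\in[0,\frac18]$ leads to a point with $y$ in an overflow cell.

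By (13), the starting points in cells within one episode form a run of energy at most $E_0$. By Lemma 3.8 a), at most four of them lie in overflow cells. A complete episode, together with the quiet piece before it, consists of at most four overflow rounds, at most five quiet pieces, and the last round. It changes $s$ by at most $4\cdot3+5\cdot2-22=0$. The remainder of the path raises $s$ by at most $22$. ∘

*The system is $\rho$-stable.* Given $\varepsilon$, let $A=\{e^{-49}\varepsilon\le|\xi|\le e\varepsilon\}$. The segments that represent jumps and meet $A$ have durations bounded below by some $\tau_0>0$. Suppose that a solution with $|x_0|\le e^{-48}\varepsilon$ and small input energy leaves $B_\varepsilon$. Stop its path when first $|\xi|\ge\varepsilon$, and start it at the last earlier point with $|\xi|\le e^{-48}\varepsilon$. This path lies in $A$ and raises $s$ by at least $48$, contrary to Claim 2.

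*The system is 0-GUAS.* Without kicks, the decomposition into episodes is exact and needs neither $A$ nor $\tau_0$. The integral of $\chi W$ is negative over each complete episode and at most $8$ over an incomplete one. The backward prolongation accounts for at most $23$. The contractions contribute exactly $-(t-t_0)$ to $s$, so (12) gives
$$
|x(t)|\le e^{31}e^{-(t-t_0)}|x_0|\quad\text{for every }\gamma.
$$

*The system is not TS along $\gamma^*$.* Lift a run from Lemma 3.8 b) to the cores. Start with $\theta=0$ and with $s=s_0\in\frac12+\mathbb Z$, as negative as desired. Follow $X$, and at integer times correct $y$ by the error of the run, keeping $\theta$ and $s$ fixed. Then $\chi W\ge0$ throughout, so $s$ never crosses a point of $\frac12+\mathbb Z$ downwards. Each overflow raises $s$ by at least one. Hence $s\to\infty$.

Sample this curve at the times $t_0=0$, $t_{j+1}=t_j+\tau(\xi_j)$, where $\xi_j$ is the $j$-th sample. Since $s\ge s_0$, the increments are bounded below while $|\xi_j|\le1$. Thus some sample leaves $B_1$. Each sampling interval contains at most one correction. Until the exit, we therefore have $|\xi_{j+1}-h(\xi_j)|<C'\delta$, with $C'$ independent of $\delta$ and $s_0$. Lemma 3.5 completes the proof. ∎

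## 4. Discussion

Under (2), TS and $\rho$-stability are equivalent for 0-GUAS systems of the form (1). For $n\ge2$, the gain $r^p$ has this property exactly when $p\ge n$. A convex gain equal to $r^n\ln^a(1/r)$ near zero has it exactly when $a\le n$. No power works in every dimension, but a convex gain equal to $e^{-1/r}$ near zero does.

Theorems 3.1 b) and 3.4 b) also show how much an energy test guarantees. Let $n\ge2$ and $\rho(r)=r^p$, and suppose that impulses of energy $E\ll\varepsilon^p$ cannot drive small states out of $B_\varepsilon$. In the worst case over systems, the safe amplitude of impulsive inputs is
$$
\Theta\!\left((E/\varepsilon^n)^{1/(p-n)}\right)\quad\text{if }p>n,
\qquad\quad
E^{1/n}\exp\!\left(-\Theta(\varepsilon/E^{1/n})\right)\quad\text{if }p=n,
$$
with constants depending only on $n$ and $p$. It is zero if $1\le p<n$. In the plane, a quadratic energy margin thus guarantees an amplitude margin, but that margin can be exponentially small.

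The positive result uses 0-GUAS only through asymptotic stability of the flow. It relies on time invariance and on uniformity over all impulse-time sequences, both of which enter (4). We make no positive claim when $\rho$-stability is known along just one sequence. For $C^\infty$ systems with $n\ge7$, our results place the critical exponent in $[n-5,n]$ but do not determine its exact value.
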